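# Provable Benefit of the Stabilizer in Adam: Tight Epoch Complexity under Cyclic Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. proved that shuffled Adam converges under $(L_0,L_1)$-smoothness and affine noise. Their bound on the squared gradient norm after $T$ epochs decays like $\log T/\sqrt T$ to a positive constant, which corresponds at best to $\varepsilon^{-4}$ epochs. We show that the achievable rate is governed by the stabilizer $\xi$ in Adam's denominator. Under the same assumptions and a cyclic data order, tuned but unmodified Adam reaches gradient norm $\varepsilon$ within a constant times

$$\frac{L\Delta}{\varepsilon^2}\Big(\kappa+\kappa^{1/4}\min\{\sqrt d,\kappa\}^{1/2}\sqrt{\sigma/\varepsilon}\Big),\qquad\kappa=\sigma/\xi,$$

epochs. Here $\sigma$ is the noise level, $\Delta$ the initial gap, and $L$ the smoothness on a sublevel set. The bound holds for small $\varepsilon$, uniformly over $\varepsilon^2/\sigma\le\xi\le\sigma$. For fixed $\xi$ the rate is $T^{-4/5}$. We prove a lower bound that matches up to an absolute constant, for every constant tuning whose second-moment memory is no longer than the run. For arbitrary permutations we obtain the rate $T^{-2/3}$.

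## 1 Introduction

We consider the finite-sum problem

$$\min_{w\in\mathbb R^d}f(w)=\frac1n\sum_{i=1}^nf_i(w),$$

solved by Adam (Kingma & Ba, 2015) with each component used once per epoch.

In *Provable Benefit of Adaptivity in Adam*, Wang et al. (2022) analyzed this algorithm without global smoothness. Their Theorem 1 has the rate $\log T/\sqrt T$ familiar from independent sampling, plus a residual that depends on $\beta_2$. It gains nothing from momentum or from the stabilizer. They left open both the role of momentum and the dependence on $d$.

A natural way to use the stabilizer is to bound the preconditioner between about $1/\sigma$ and $1/\xi$. This loses powers of $\sigma/\xi$, which is very large in practice. We determine exactly how much of that loss is necessary.

- **A faster rate.** Under a cyclic order, Theorem 1 improves the exponent $4$ whenever $\xi\gg\varepsilon^2/\sigma$, down to $5/2$ for fixed $\xi$. It controls the average squared gradient, with no logarithmic factor and no residual.
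- **A matching lower bound.** Theorem 3 shows that the dependence on $L,\Delta,\sigma,\xi,d,n$ and $\varepsilon$ is sharp. It also shows that momentum is needed to beat $\varepsilon^{-3}$.
- **Every trajectory.** Theorem 2 gives $\varepsilon^{-3}$ epochs for arbitrary permutations, with linear dependence on $\Delta$.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 presents the results. The appendices contain the proofs.

## 2 Related works

**Convergence analysis for Adam.** Reddi et al. (2018) showed that Adam can diverge. Shi et al. (2021) and Zhang et al. (2022, 2026) proved convergence of shuffled RMSProp and Adam to a neighborhood, for large $\beta_2$ and global smoothness. Wang et al. (2022) extended this to the $(L_0,L_1)$ condition of Zhang et al. (2020). With independent sampling, rates of order $\varepsilon^{-4}$ under generalized smoothness are known (Li et al., 2023; Jin et al., 2026).

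**Shuffling and momentum.** Shuffled SGD attains $\varepsilon^{-3}$ (Mishchenko et al., 2020; Nguyen et al., 2021), also under generalized smoothness (He et al., 2025). The same exponent is known with momentum (Qiu et al., 2024) and for Muon (Huang et al., 2026). Shaw & Whalley (2025) showed that momentum reduces the bias of shuffling on strongly convex problems. We use a related effect in a nonconvex, adaptive setting.

| Work | Method | $(L_0,L_1)$ | Order | Squared gradient norm |
|---|---|---|---|---|
| Zhang et al. (2022) | Adam | no | random | $\log T/\sqrt T$ + residual |
| Wang et al. (2022) | Adam | yes | any | $\log T/\sqrt T$ + residual |
| He et al. (2025) | SGD | yes | any | $T^{-2/3}$ |
| Theorem 2 | Adam | yes | any | $T^{-2/3}$ |
| Theorems 1 and 3 | Adam | yes | cyclic | $T^{-4/5}$, tight |

Table 1: Rates in the number of epochs. The last two rows take $\xi>0$ fixed.

**Borrowed techniques.** The sublevel-set induction follows Li et al. (2023). An energy with a preconditioned kinetic term appears in the continuous-time analysis of Barakat & Bianchi (2021). Evaluating each component at its last query point is familiar from SAGA (Defazio et al., 2014). The logarithmic sum in Lemma 3 is standard (Défossez et al., 2022). Building a hard function around prescribed iterates follows Drori & Shamir (2020).

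## 3 Preliminaries

**Notations.** Norms are Euclidean, and $\|x\|_H^2=\langle x,Hx\rangle$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They may depend on $n,d,L_0,L_1,\sigma,\rho,\Delta$, but are uniform in $\xi$ and in time. "Small $\varepsilon$" has the same uniform meaning.

**Formal definition of Adam.** Start from $w_1$ and $m_0=v_0=0$. For $t=1,\dots,N=nT$, set coordinatewise

$$g_t=\nabla f_{\tau_t}(w_t),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$H_t=\operatorname{diag}\frac1{\sqrt{v_t}+\xi},\qquad u_t=H_tm_t,\qquad w_{t+1}=w_t-\eta u_t.$$

This is the update of Wang et al. with a constant learning rate. If $\xi=0$, we read $0/0$ as $0$. In each epoch the indices $\tau_t$ form a permutation. The order is *cyclic* if the permutation never changes, as in shuffle-once training. Epoch $k$ starts at $\bar w_k=w_{n(k-1)+1}$. We write

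$$\alpha=1-\beta_1,\qquad a=\min\{1,n\alpha\},\qquad h=n\eta.$$

**Assumption 1.** We have $f(w_1)-f^*\le\Delta$, where $f^*=\inf f$ and $\Delta>0$. There are $L_0>0$ and $L_1\ge0$ such that, whenever $L_1\|w-w'\|\le1$,

$$\|\nabla f_i(w)-\nabla f_i(w')\|\le(L_0+L_1\|\nabla f_i(w)\|)\|w-w'\|.$$

**Assumption 2.** There are $\sigma>0$ and $\rho\ge1$ such that, for all $w$,

$$s(w)^2:=\frac1n\sum_i\|\nabla f_i(w)\|^2\le\sigma^2+\rho^2\|\nabla f(w)\|^2.$$

These are the assumptions of Wang et al., written for the average instead of the sum. Define

$$\Gamma=\sqrt n\big(\sigma+\rho\sqrt{8L_0\Delta}+8\rho^2L_1\Delta\big),\qquad L=L_0+L_1\Gamma.$$

For $0\le\xi\le\sigma$, define

$$\kappa=\min\Big\{\frac\sigma\xi,\frac{\sigma^2}{\varepsilon^2}\Big\},\qquad r=\min\{\sqrt d,\kappa\},\qquad K_1=\kappa^{1/4}\sqrt{\frac{r\sigma}\varepsilon},\qquad K=\kappa+K_1.$$

## 4 Main result

### 4.1 Adam converges faster with a stabilizer

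**Theorem 1.** There are absolute constants $C_*\ge1$ and $\theta\in(0,1)$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon$ be small, and let $\varepsilon^2/\sigma\le\xi\le\sigma$. Run Adam in any cyclic order with

$$T=\Big\lceil\frac{C_*L\Delta K}{\theta\varepsilon^2}\Big\rceil,\qquad\eta=\frac{\theta\sigma}{nLK},\qquad1-\beta_1=\frac{\sqrt\kappa}{nK},\qquad1-\beta_2=\frac{\log(\sigma/\varepsilon)}{nT}.$$

Then

$$\frac1T\sum_{k=1}^T\|\nabla f(\bar w_k)\|^2\le\varepsilon^2.$$

**Remark 1 (Three regimes).** Fix the problem parameters and let $\xi=\sigma(\varepsilon/\sigma)^q$. Theorems 1 and 3 give the following epoch complexities.

| Stabilizer | Epochs |
|---|---|
| $0\le q\le2/3$ | $\Theta(\varepsilon^{-5/2-q/4})$ |
| $2/3\le q\le2$ | $\Theta(\varepsilon^{-2-q})$ |
| $q>2$, or $\xi=0$ | $\Omega(\varepsilon^{-4})$ |

For $q>0$, the condition number of the preconditioner can grow without bound as $\varepsilon\to0$.

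**Remark 2 (Dependence on the dimension).** Since $r\le\kappa\le\sigma^2/\varepsilon^2$, we have $K\le2\kappa^{3/4}\sqrt{\sigma/\varepsilon}$ in every dimension. The threshold for small $\varepsilon$ may still depend on $d$.

The next theorem allows the order to change in every epoch.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $0<\xi\le\sigma$ and $0<\varepsilon\le\sigma/\rho$. Put $L_\sigma=L_0+L_1\sigma$, $\chi=\sqrt n(\sigma/\xi+\rho\sqrt d)$ and $\mu=c/\chi$, where $c$ is a small enough absolute constant. Choose

$$1-\beta_1=1-\beta_2=\alpha=\frac{\mu\varepsilon}{4n\sigma},\qquad\eta=\frac{\mu\alpha\sigma}{2\chi L_\sigma}.$$

For every sequence of permutations, $\min_{k\le T}\|\nabla f(\bar w_k)\|\le2\varepsilon$ as soon as

$$T\ge C\sqrt n\,\chi^3\,\frac\sigma\varepsilon\Big(1+\frac{L_\sigma\Delta}{\varepsilon^2}\Big).$$

**Remark 3 (Scope).** Both theorems tune the hyperparameters to $\varepsilon$ and need $\xi>0$, whereas Wang et al. allow $\xi=0$. Theorem 3 shows that their exponent cannot be improved at $\xi=0$ in our setting. When $L_1>0$, the constant $L$ of Theorem 1 grows with $\Delta$, but $L_\sigma$ does not. Our optimality claims concern Adam, not all finite-sum methods.

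### 4.2 Proof ideas

**Stage I: Use the running loss.** Within an epoch, noise makes the iterate oscillate with amplitude about $har$. This perturbs the gradients by about $Lhar$. Treating the perturbation as a bias is too costly, because coordinates with little noise amplify it by $1/\xi$.

We instead track the average of the last $n$ observed losses. Under a cyclic order, its increments compare the same component at points one epoch apart, so the oscillation cancels. The trapezoidal rule then splits the increments into a kinetic energy and a friction term.

**Stage II: Pass from momentum to gradient.** Friction controls the averaged momentum, and summation by parts turns this into a bound on the gradient. Together, the two stages require

$$Lh\lesssim\xi,\qquad Lhar\lesssim\varepsilon,\qquad Lh\sqrt\kappa\lesssim a\sigma.$$

The largest admissible $h$ is of order $\sigma/(LK)$, and the number of epochs is of order $\Delta\sigma/(h\varepsilon^2)$.

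### 4.3 No constant tuning does better

**Theorem 3.** Let $4\mid n$, $d\ge5$ and $L,\Delta,\sigma>0$, and let $\varepsilon$ be small. Fix a cyclic order and any

$$\xi\in[0,\sigma],\qquad\eta>0,\qquad\beta_1\in[0,1),\qquad0\le\beta_2\le1-\frac1{nT}.$$

Suppose that

$$T\le c\,\frac{L\Delta}{\varepsilon^2}\Big(K+\frac{ar\sigma}\varepsilon\Big).$$

Then some problem satisfying Assumptions 1 and 2 with $(L_0,L_1,\rho)=(L,0,1)$ has $\|\nabla f(\bar w_k)\|>\varepsilon$ for every $k\le T$.

Thus Theorem 1 is sharp already for globally smooth problems. The term $ar\sigma/\varepsilon$ shows that RMSProp, and Adam with any $\beta_1$ independent of $\varepsilon$, need $\Omega(\varepsilon^{-3})$ epochs.

The condition on $\beta_2$ says that the second-moment memory is no longer than the run. It excludes the limit $\beta_2\to1$, where $v_t$ stays near zero and the method is no longer adaptive. The tuning in Theorem 1 satisfies it.

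## 5 Conclusion

Under a cyclic order, the epoch complexity of Adam is $\Theta(L\Delta K/\varepsilon^2)$ throughout the range $\varepsilon^2/\sigma\le\xi\le\sigma$. This quantifies the effects of the stabilizer, momentum and dimension. We have not determined the sharp dependence on $\xi$ when the order changes between epochs. Nor do we know whether $L$ can be replaced by $L_\sigma$ in Theorem 1.

## A Slow examples for Adam: proof of Theorem 3

Relabel the components so that the order is $1,\dots,n$, and take $w_1=0$. In each example we prescribe the gradients $g_t$ and compute the iterates. We then construct components with those gradients at those iterates. By induction, Adam follows the prescribed trajectory.

The examples contain linear noise terms that sum to zero. If each $f_i$ must be bounded below, flatten the coordinates in these terms far from the trajectory, with slopes at most one and arbitrarily small curvature. This leaves $f$ unchanged.

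A coordinate whose gradients all have magnitude $b$ has the effective step

$$\gamma_t=\frac\eta{b\sqrt{1-\beta_2^t}+\xi}.$$

Since $1-\beta_2^t$ is concave and nondecreasing, $\gamma_t$ is convex and nonincreasing. Concavity and $\beta_2^N\le1/e$ also give

$$\gamma_s\le\sqrt{t/s}\,\gamma_t\quad(s\le t),\qquad\gamma_t\le C\frac\eta b\sqrt{N/t}\quad(t\le N).\tag{1}$$

### A.1 A large oscillation hides the gradient

Let $k=n/4$, $p=\lfloor d/2\rfloor$ and $b=\sigma/(2\sqrt d)$. The vector $e_i$ consists of $p$ identical pairs, padded with a zero if $d$ is odd. In the four quarters of the epoch, the pair is respectively

$$b(1,1),\qquad b(1,-1),\qquad b(-1,-1),\qquad b(-1,1).$$

Prescribe $g_t=e_{\tau_t}$. Let $\nu$ consist of $p$ copies of $(1-\beta_1^k,1+\beta_1^k)/(2\sqrt p)$, so that $1/2\le\|\nu\|^2\le1$. Then $z_t=\langle\nu,w_t\rangle$ satisfies $z_{t+1}=z_t-\gamma_t\mu_t$, where $\mu_t=\langle\nu,m_t\rangle$. Direct computation gives

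$$\mu_i=b\sqrt p\,(1-\beta_1^i),\qquad\mu_{k+i}=b\sqrt p\,(\beta_1^i-\beta_1^k)\quad(1\le i\le k),\qquad\mu_{t+2k}=-\mu_t.$$

The turning points $y_j=z_{2kj+1}$ therefore obey

$$y_0=0,\qquad y_{j+1}=y_j-(-1)^jA_j,\qquad A_j=\sum_{i=1}^{2k}\gamma_{2kj+i}\mu_i.$$

The sequence $A_j$ is convex and nonincreasing. Since $b+\xi\le2\sigma/r$ and $\sum_{i\le k}(1-\beta_1^i)\ge cna$, we have $A_j\ge c\,har$.

The even turning points are the epoch starts. They lie in $[y_*,0]$, where $y_*$ is their infimum. The midpoints $(y_j+y_{j+1})/2$ have increments $(-1)^{j+1}(A_j-A_{j+1})/2$, which alternate in sign and do not grow. So every even midpoint is at least every odd midpoint, and

$$y_j\le y_*-A_j/2\qquad\text{for odd }j.$$

Let $I=\{2k+1,\dots,2k+\lceil k/8\rceil\}$. These components are queried at most $k/8$ steps after an odd turning point $y_j$. By (1) and the monotonicity of $\mu_1,\dots,\mu_k$, those steps cover at most $A_j/4$. Hence all queries to $I$ satisfy $z\le y_*-c\,har$.

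Put $R=128\varepsilon/L$. If $Lhar\ge C_1\varepsilon$ for a large absolute constant $C_1$, these queries satisfy $z\le y_*-R$. Let $\phi'$ equal $-2\varepsilon$ on $[y_*,0]$, vanish outside $[y_*-R,R]$, and be linear in between. Define

$$f_i(w)=\langle e_i,w\rangle+\mathbf 1_{i\in I}\frac n{|I|}\phi(\langle\nu,w\rangle).$$

Since $n/|I|\le32$, the components are $L/2$-smooth. For small $\varepsilon$, their gradients have norm at most $\sigma$, and the initial gap is $\varepsilon R\le\Delta$. The prescribed gradients are realized, and $\|\nabla f\|\ge\sqrt2\,\varepsilon$ at every epoch start.

We may therefore assume from now on that

$$Lhar\le C_1\varepsilon.\tag{2}$$

It suffices to treat the largest of the three terms $ar\sigma/\varepsilon$, $\kappa$ and $K_1$.

### A.2 A noisy slope

From here on, $b=\sigma/2$ and $c_t=1-\beta_1^t$.

**Lemma 1.** Feed two coordinates $w^\pm$ the gradients $(-1)^tb\pm G_t$, where $|G_t|\le3\varepsilon$. Let $p_0=0$ and $p_t=\beta_1p_{t-1}+\alpha G_t$. Then $x=w^+-w^-$ satisfies

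$$x_{t+1}-x_t=-2\gamma_t(p_t+\delta_t),\qquad|\delta_t|\le C(\varepsilon/\sigma)|p_t|+C\alpha\varepsilon.$$

*Proof.* The two momenta are $q_t\pm p_t$, where the alternating sum $q_t$ has $|q_t|\le\alpha b$. By the triangle inequality in weighted $\ell^2$, each $\sqrt{v_t^\pm}$ is within $3\varepsilon\sqrt{1-\beta_2^t}$ of $b\sqrt{1-\beta_2^t}$. Both effective steps thus differ from $\gamma_t$ by a relative error of at most $C\varepsilon/\sigma$. Subtract the two updates. ∎

Take $G_t=2\varepsilon$. Then $p_t=2\varepsilon c_t$, and $c_t\ge\alpha$. By Lemma 1 and (1),

$$2\varepsilon|x_{t+1}-x_t|\le C\varepsilon^2c_t\frac\eta\sigma\sqrt{N/t}.\tag{3}$$

Let $\Psi'$ equal $1$ on $[-\Delta/2,\infty)$, vanish on $(-\infty,-\Delta]$, and be linear in between. Set

$$f_i=(-1)^ib(w^++w^-)+\Psi(2\varepsilon x).$$

Both assumptions hold for small $\varepsilon$. Summing (3) gives $|2\varepsilon x_t|\le C\varepsilon^2hT/\sigma$. The iterates thus stay where $\Psi'=1$, and hence $\|\nabla f\|>\varepsilon$, provided that

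$$T\le c\,\Delta\sigma/(h\varepsilon^2).\tag{4}$$

By (2), this covers the term $ar\sigma/\varepsilon$.

### A.3 A noiseless coordinate undoes the descent

Suppose $T\le c\kappa L\Delta/\varepsilon^2$. Put $\lambda=\sigma/\kappa$ and $\vartheta=\varepsilon/\sqrt\kappa$. Then

$$\max\{\vartheta,\xi\}=\lambda,\qquad\vartheta^2/\lambda=\varepsilon^2/\sigma,\qquad\vartheta^2T\le cL\Delta.$$

Keep the pair of Section A.2, and feed a third coordinate $z$ the constant gradient $-\vartheta$. The sequence $\omega_t=\eta c_t\vartheta/\lambda$ is concave and nondecreasing. For $t\le N$,

$$\omega_t/2\le z_{t+1}-z_t\le C\omega_t\sqrt{N/t},\tag{5}$$

and the lower bound holds for all $t\ge1$.

Let $Z_i=\{z_t:t\ge1,\ \tau_t=i\}$ and $\bar s=\min\{\sigma,\sqrt{L\Delta}\}/8$. Define

$$\psi_i(z)=\int_0^z\min\Big\{\bar s,\frac L4\operatorname{dist}(y,Z_i)\Big\}dy,\qquad\psi=\frac1n\sum_i\psi_i,\qquad\phi=2\varepsilon x-\vartheta z+\psi(z),$$

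$$f_i=(-1)^ib(w^++w^-)+\Psi(\phi)+\psi_i(z)-\psi(z).$$

For small $\varepsilon$ we have $\|\nabla\phi\|\le2\bar s$, so each component is $7L/8$-smooth. The gradient variance is at most $2b^2+\bar s^2\le\sigma^2$, and the initial gap is at most $\Delta$. As long as $\phi\ge-\Delta/2$, the prescribed gradients are realized and $\|\nabla f\|>\varepsilon$.

Fix $z\in[z_t,z_{t+1}]$, and consider the $n/4$ components used at the times $t+j$ with $n/4<j\le n/2$. By (5), their next queries are at distance at least $n\omega_t/8$ from $z$. Their previous queries, if any, occurred by time $t-n/2$. Since $\omega_s\ge(s/t)\omega_t$ for $s\le t$, these are also at distance at least $n\omega_t/8$. Hence $\psi'(z)\ge c\min\{\bar s,Ln\omega_t\}$. With (3) and (5), this gives

$$\phi(w_{t+1})-\phi(w_t)\ge\omega_t\Big[c\min\{\bar s,Ln\omega_t\}-C\vartheta\sqrt{N/t}\Big].$$

If the bracket is never negative, we are done. Otherwise let $t_*\le N$ be the last time it is negative. The total decrease of $\phi$ is at most $C\vartheta\omega_{t_*}\sqrt{Nt_*}$, and one of two cases holds.

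- If $Ln\omega_{t_*}\le C\vartheta\sqrt{N/t_*}$, the decrease is at most $C\vartheta^2T/L\le\Delta/2$.
- Otherwise $t_*\le C\vartheta^2N/\bar s^2=O(1)$. By (2), $\omega_{t_*}\le\eta\alpha t_*=O(\varepsilon)$. Since $\vartheta\sqrt N=O(1)$, the decrease is $O(\varepsilon)$.

This covers the term $\kappa$.

### A.4 A noiseless coordinate rotates the gradient

Suppose that $K_1$ exceeds both other terms. This forces $\kappa=\sigma/\xi<\sigma^2/\varepsilon^2$ and $a=n\alpha<1$. For a large absolute constant $B$, put

$$P=\Big\lceil B\sqrt{\frac\sigma{L\eta\alpha\sqrt\kappa}}\Big\rceil.$$

By (2), $\eta\alpha\le C_1\varepsilon/(Lrn^2)$. The quantity inside the ceiling is therefore at least $B/\sqrt{C_1}$, so $P$ is large. Below, $c$ and $C$ do not depend on $B$.

If $\alpha P>1/10$, then $Lh\le CB^2\sigma a/\sqrt\kappa$. Multiplying by $Lh$ and using (2) gives $Lh\le CB\sigma/K_1$, so (4) suffices. Assume therefore that $\alpha P\le1/10$.

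**The trajectory.** Use two pairs as in Lemma 1, so that $x_t,G_t,p_t\in\mathbb R^2$. With $V=2\varepsilon\alpha P$ and $s_t=4(t-P)/P$, prescribe

$$p_t=\begin{cases}(2\varepsilon c_t,\,0),&t\le P,\\ p_P+\tfrac14\beta_1^PV(\sin s_t,\,1-\cos s_t),&t>P,\end{cases}\qquad G_t=p_{t-1}+\frac{p_t-p_{t-1}}\alpha.$$

We have $\|p_t\|\le1.5V\le0.3\varepsilon$. The first coordinate $p_{t,1}$ is nonnegative, and it is at least $V/4$ for $t\ge P/2$.

For $t\le P$, $G_t=(2\varepsilon,0)$. For $t>P$, $G_t-p_{t-1}$ is $2\varepsilon\beta_1^P$ times the mean of $(\cos,\sin)$ over $[s_{t-1},s_t]$. Since $\beta_1^P\ge0.9$,

$$\varepsilon\le\|G_t\|\le3\varepsilon,\qquad\|G_{t+1}-G_t\|\le9\varepsilon/P.$$

Feed a fifth coordinate $z$ the gradient $G_{t,1}/(3\sqrt\kappa)$. Its magnitude is at most $\varepsilon/\sqrt\kappa\le\xi$, so its denominator lies in $[\xi,2\xi]$. Thus $z_t$ is monotone, and its steps have length at most $C\eta\sqrt\kappa V/\sigma$. For $t\ge P$ they have length at least

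$$c\eta\sqrt\kappa V/\sigma\ge c\varepsilon B^2/(LP).$$

Put $X_t=(x_t,z_t)$ and $Y_t=(G_t,\,G_{t,1}/(3\sqrt\kappa))$. Then

$$\|Y_{t+1}-Y_t\|\le(CL/B^2)\|X_{t+1}-X_t\|.\tag{6}$$

We also claim that

$$\sum_{j=s}^{t-1}\|X_{j+1}-X_j\|\le C\|X_t-X_s\|\qquad(s<t,\ t>P).\tag{7}$$

For $z$ this follows from monotonicity. For $x$, Lemma 1 shows that step $j$ has length at most $4\gamma_jV$. If $j\ge P/2$, it decreases the first coordinate by at least $\gamma_jV/4$. If $j<P/2$, it increases that coordinate by at most $C(\varepsilon/\sigma+1/P)\gamma_jV\le\gamma_jV/32$. Finally, (1) gives $\sum_{j<P/2}\gamma_j\le4\sum_{P/2\le j\le P}\gamma_j$. These facts prove (7).

**The function.** Set $\phi_1=0$ and $\phi_{t+1}=\phi_t+\langle Y_t,X_{t+1}-X_t\rangle$. With $\Lambda=CL/B^2$, (6) and (7) imply, for all $s,t\le N$,

$$\|Y_t-Y_s\|\le\Lambda\|X_t-X_s\|,\qquad|\phi_t-\phi_s-\langle Y_s,X_t-X_s\rangle|\le\Lambda\|X_t-X_s\|^2.\tag{8}$$

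For $s,t\le P$, both left sides are zero. Moreover, by (1) and (2),

$$|\phi_t|\le C\varepsilon V\frac{N\eta}\sigma\le CBN\varepsilon^2\sqrt{\frac{\eta\alpha}{L\sigma\sqrt\kappa}}\le\frac{CBT\varepsilon^2}{LK_1}.$$

We use Whitney's extension theorem in rescaled form (Stein, 1970, Chapter VI, Theorem 4). If finitely many data in $\mathbb R^3$ satisfy (8), $|\phi_t|\le A$ and $\|Y_t\|\le\sqrt{A\Lambda}$, then some function $\phi$ has $\phi(X_t)=\phi_t$, $\nabla\phi(X_t)=Y_t$, $|\phi|\le C_WA$, and a $C_W\Lambda$-Lipschitz gradient. The constant $C_W$ is absolute.

Take $A=\Delta/(2C_W)$, and take $B$ large enough that $C_W\Lambda\le L/4$. The hypotheses hold for small $\varepsilon$ if $T\le(c/B)K_1L\Delta/\varepsilon^2$. Let $f_i$ be $\phi(x,z)$ plus $(-1)^ib$ times the sum of the four paired coordinates.

The components are $L/2$-smooth, the gradient variance is $4b^2=\sigma^2$, and the gap is at most $\Delta$. Along the trajectory, $\|\nabla f\|\ge\sqrt2\|G_t\|>\varepsilon$. This covers the term $K_1$ and proves Theorem 3. ∎

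## B Proof of Theorem 1

### B.1 Preliminaries

**Lemma 2.** For all $w$, $\|\nabla f(w)\|^2\le2(L_0+L_1s(w))(f(w)-f^*)$. If $f(w)-f^*\le4\Delta$, then $s(w)\le\Gamma/\sqrt n$. In particular, $\|\nabla f_i(w)\|\le\Gamma$ for every $i$.

*Proof.* Averaging Assumption 1 shows that $f$ has smoothness constant $\Lambda=L_0+L_1s(w)$ at $w$, within radius $1/L_1$. The step $-\nabla f(w)/\Lambda$ stays within this radius, which gives the first claim. Assumption 2 then yields $s^2\le\sigma^2+8\rho^2\Delta(L_0+L_1s)$. Solve for $s$. ∎

Put $\ell=\log(\sigma/\varepsilon)$. The tuning gives $a=n\alpha=\sqrt\kappa/K$ and $h=\theta\sigma/(LK)$, so

$$\frac{Lh}\xi\le\theta,\qquad Lhar\le\theta\varepsilon,\qquad\frac{Lh\sqrt\kappa}a=\theta\sigma,\qquad a^2K\le1.\tag{9}$$

Also $a\le\kappa^{-1/2}$ and $a\le\kappa^{1/4}\sqrt{\varepsilon/\sigma}$, whence $a^3\le\varepsilon/\sigma$. Consequently,

$$a\ell=o(1),\qquad\frac\ell{aT}=o(1),\qquad\varepsilon^2T\to\infty.$$

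For $t\le0$, set $g_t=m_t=v_t=u_t=0$ and $H_t=I/\xi$.

**Lemma 3.** Suppose $\|g_t\|\le\Gamma$ for $t\le t_0\le N$. In each coordinate, $H_s\ge\beta_2^{(t-s)/2}H_t$ for $s\le t$, and

$$\sum_{t\le t_0}\Big|\log\frac{H_t}{H_{t-1}}\Big|\le5\ell,\qquad\sum_{t\le t_0}|H_t-H_{t-1}|\le\frac{5\ell}\xi,\qquad\sum_{t\le t_0}H_t^2g_t^2\le8N.$$

*Proof.* The first claim follows from $v_t\ge\beta_2v_{t-1}$. It bounds the total increase of $\log H_t$ by $\ell$. The range of $\log H_t$ is at most $\log(1+\Gamma/\xi)\le3\ell$ for small $\varepsilon$. This bounds the first sum, and $H_t\le1/\xi$ then bounds the second.

For the third, put $V_t=v_t+\xi^2$. Then $V_t\ge\beta_2V_{t-1}+(1-\beta_2)g_t^2$, so

$$(1-\beta_2)H_t^2g_t^2\le1-\frac{\beta_2V_{t-1}}{V_t}\le\log\frac{V_t}{\beta_2V_{t-1}}.$$

The right side sums to at most $8\ell$, and $1-\beta_2=\ell/N$. ∎

### B.2 Proof of Adam's convergence

Let $\bar w(t)$ be the start of the epoch containing step $t$. We prove the following by induction on $t\le N$:

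1. $f(w_t)-f^*\le2\Delta$.
2. $(h/a)\|m_t\|_{H_t}^2\le24\Delta$.
3. $\displaystyle\frac1n\sum_{s=1}^t\big(\|\nabla f(\bar w(s))\|^2+L^2\|w_s-\bar w(s)\|^2\big)\le\varepsilon^2T$.

Claim 3 at $t=N$ is the theorem.

For $t\le2n$, Lemma 2 gives successively $\|m_t\|=O(a)$ and $h\|u_t\|=O(a)$. All three claims then hold for small $\varepsilon$. Now fix $t_0>2n$ and assume them for $t<t_0$. All indices below are at most $t_0$. For a vector sequence $x$, write

$$[\![x]\!]^2=\frac1n\sum_{t=1}^{t_0}\|x_t\|^2.$$

**Step 1: Consequences of the hypothesis.** For $t<t_0$, claim 2 and (9) give

$$h^2\|u_t\|^2\le(h/\xi)\,h\|m_t\|^2_{H_t}=O(a).$$

Iterates at most $2n$ steps apart are therefore at distance $o(1)$. All iterates up to $w_{t_0}$ lie in the sublevel set of Lemma 2, so the smoothness constant $L$ applies between them. Also $\|g_t\|,\|m_t\|\le\Gamma$. Using $H_{t_0}\preceq2H_{t_0-1}$ at the last index, we obtain

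$$\|m_s-m_t\|=O(a),\qquad h\|m_s\|_{H_t}^2=O(a)\qquad(|s-t|\le2n).\tag{10}$$

This yields a *shift rule*. Consider a sum $\eta\sum_t\langle m_{t-i},H_{t-k}m_{t-j}\rangle$ with offsets in $[0,2n]$.

- Each term is $O(a)$. Adding or deleting $O(n)$ terms changes the sum by $o(1)$.
- Changing the offset $k$ changes the sum by $O(a\ell)=o(1)$. This follows coordinatewise from (10), Lemma 3 and $|H-H'|\le\max\{H,H'\}\,|\log(H/H')|$.

Next, $\|g_t\|\le\|\nabla f_{\tau_t}(\bar w(t))\|+L\|w_t-\bar w(t)\|$. In an epoch $k$ completed before $t_0$, the mean of $\|g_t\|^2$ is thus at most $2\sigma^2+2\rho^2e_k$, where $e_k$ is that epoch's contribution to claim 3. In the remaining epoch we use the bound $\Gamma^2$. Since $\sum_ke_k\le\varepsilon^2T$,

$$[\![g]\!]^2\le3\sigma^2T,\qquad\|v_t\|_\infty\le\frac\ell T\Big(\Gamma^2+\frac{2\sigma^2}{1-\beta_2^n}+2\rho^2\varepsilon^2T\Big)\le4\sigma^2.$$

Together with Lemma 3, this gives

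$$H_t\succeq\frac I{3\sigma},\qquad[\![Hg]\!]^2\le\min\{8d,3\kappa^2\}T\le8r^2T.\tag{11}$$

**Step 2: Window averages.** Let $M_t,U_t,G_t$ be the means of $m_s,u_s,g_s$ over $t-n<s\le t$. Put

$$\mathcal D=\eta\sum_{t=1}^{t_0}\|M_t\|_{H_t}^2,\qquad\mathcal E=\mathcal D+\Delta.$$

The vector $U_t-H_tM_t$ is a mean of terms $(H_s-H_t)m_s$. Since $\xi(H_s-H_t)^2\le|H_s-H_t|$ coordinatewise, the estimate behind the shift rule gives $h\xi[\![U-HM]\!]^2=o(1)$. Hence

$$[\![M]\!]^2\le\frac{3\sigma\mathcal D}h,\qquad[\![HM]\!]^2\le\frac{\mathcal D}{h\xi},\qquad[\![U]\!]^2\le\frac{2\mathcal E}{h\xi}.\tag{12}$$

We have $m_s-m_{s-1}=(\alpha/\beta_1)(g_s-m_s)$, and $H_t\preceq2H_s$ for $t-n<s\le t$. Therefore $[\![u-HM]\!]\le4a([\![Hg]\!]+[\![u]\!])$. Absorb the last term and use (9), (11) and (12):

$$Lh[\![U]\!]\le\sqrt{2\theta L\mathcal E},\qquad Lh[\![u]\!]\le C\sqrt{\theta L\mathcal E}+C\theta\varepsilon\sqrt T.\tag{13}$$

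For $t>n$, we have $\tau_t=\tau_{t-n}$ and $w_t-w_{t-n}=-hU_{t-1}$. Thus $\dot g_t:=g_t-g_{t-n}$ satisfies

$$\|\dot g_t\|\le Lh\|U_{t-1}\|\quad(t>n),\qquad\|\dot g_t\|\le\Gamma\quad(t\le n).\tag{14}$$

**Step 3: The running loss.** For $t\ge n$, let $F_t=\frac1n\sum_{t-n<s\le t}f_{\tau_s}(w_s)$. Then $F_n=f(w_1)+o(1)$ and $F_{t_0}=f(w_{t_0})+o(1)$. Averaging the Taylor bounds at $w_t$ and $w_{t-n}$ gives, for $t>n$,

$$F_t-F_{t-1}\le-\eta\Big\langle\frac{g_t+g_{t-n}}2,U_{t-1}\Big\rangle+\frac{Lh^2}{2n}\|U_{t-1}\|^2.$$

By (9) and (12), the last terms sum to at most $\theta\mathcal E$.

Put $y_t=(m_t+m_{t-n})/2$ and $\zeta=\eta(1/\alpha-1/2)$, so that $h/(2a)\le\zeta\le h/a$. The momentum recursion gives

$$\eta\,\frac{g_t+g_{t-n}}2=\zeta(y_t-y_{t-1})+\eta\,\frac{y_t+y_{t-1}}2.$$

Including the indices $t\le n$ in the first-order sum costs $o(1)$. Hence

$$f(w_{t_0})-f^*+\mathcal I+\mathcal F\le\Delta+\theta\mathcal E+o(1),\tag{15}$$

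where the inertia and friction terms are

$$\mathcal I=\zeta\sum_{t=1}^{t_0}\langle y_t-y_{t-1},U_{t-1}\rangle,\qquad\mathcal F=\eta\sum_{t=1}^{t_0}\Big\langle\frac{y_t+y_{t-1}}2,U_{t-1}\Big\rangle.$$

**Step 4: Inertia.** We have $U_t-U_{t-1}=(u_t-u_{t-n})/n$ and

$$2\langle y_t,u_t-u_{t-n}\rangle=\|m_t\|^2_{H_t}-\|m_{t-n}\|^2_{H_{t-n}}+\langle m_t,(H_t-H_{t-n})m_{t-n}\rangle.$$

Summation by parts gives the exact identity

$$\mathcal I=\frac\zeta{2n}\sum_{t_0-n<s\le t_0}\big(\|y_{t_0}\|_{H_s}^2-\|y_{t_0}-m_s\|_{H_s}^2\big)-\frac\zeta{2n}\sum_{t=1}^{t_0}\langle m_t,(H_t-H_{t-n})m_{t-n}\rangle.$$

In the first sum, $H_s\succeq H_{t_0}/2$ and $\|y_{t_0}-m_s\|=O(a)$. Also $\zeta a^2/\xi=O(a)$. The first term is therefore at least $\frac h{16a}\|m_{t_0}\|_{H_{t_0}}^2-o(1)$.

In the second sum, each coordinate satisfies $m_tm_{t-n}=y_t^2-O(a^2)$ and $H_t-H_{t-n}\le(\ell/T)H_t$. By Lemma 3 and $\|y_t-M_t\|=O(a)$, the subtracted term is at most

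$$\frac\ell{aT}\big(2\mathcal D+O(a^2T)\big)+O(a\ell)=o(1)\mathcal E.$$

Thus

$$\mathcal I\ge\frac h{16a}\|m_{t_0}\|_{H_{t_0}}^2-o(1)\mathcal E.\tag{16}$$

**Step 5: Friction.** Write

$$\frac{y_t+y_{t-1}}2-M_{t-1}=\sum_{j=0}^{n+1}b_jm_{t-j}.$$

The coefficients place mass $1/4$ at each of $0,1,n,n+1$, and subtract mass $1/n$ at each of $1,\dots,n$. So

$$\sum_jb_j=\sum_jjb_j=0,\qquad\sum_j|b_j|\le2.$$

Use the shift rule to replace $U_{t-1}$ by $H_{t-1}M_{t-1}$. Use it again to replace $H_{t-1}$ by $H_{t-j}$ in the term with coefficient $b_j$. Reindexing gives

$$\mathcal F=\mathcal D+\eta\sum_{s=n+1}^{t_0-n}\Big\langle u_s,\sum_jb_jM_{s+j-1}\Big\rangle+o(1).$$

The coefficients annihilate affine sequences. With $Q_t=n^2(M_t-2M_{t-1}+M_{t-2})$, the discrete Taylor formula yields

$$\Big\|\sum_jb_jM_{s+j-1}\Big\|\le\frac2n\sum_{t=s+1}^{s+n}\|Q_t\|.$$

Let $p_t=m_t-m_{t-n}=n(M_t-M_{t-1})$. Then $p_t=\beta_1p_{t-1}+\alpha\dot g_t$ and $Q_t=a(\dot g_t-p_{t-1})$. The kernel $(\alpha\beta_1^j)_{j\ge0}$ has $\ell^1$ norm $1$ and $\ell^2$ norm at most $\sqrt\alpha$. Apply Young's convolution inequality separately to the two ranges in (14). This gives $[\![p]\!]\le Lh[\![U]\!]+\Gamma\sqrt a$, and so

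$$|\mathcal F-\mathcal D|\le2ha[\![u]\!]\big(2Lh[\![U]\!]+\Gamma\sqrt a\big)+o(1).$$

Since $a^2K\le1$, we have $a^2\varepsilon^2T\le2C_*L\Delta/\theta$. Hence (13) gives $Lha[\![u]\!]\le C\sqrt{\theta C_*L\mathcal E}$, and

$$|\mathcal F-\mathcal D|\le\big(C\theta\sqrt{C_*}+o(1)\big)\mathcal E.\tag{17}$$

Choose $\theta$ small in terms of $C_*$, so that the errors in (15)–(17) total at most $\mathcal E/2$. Then

$$f(w_{t_0})-f^*+\frac h{16a}\|m_{t_0}\|_{H_{t_0}}^2+\frac{\mathcal D}2\le\frac{3\Delta}2.$$

This proves claims 1 and 2 at $t_0$, and shows that $\mathcal E\le4\Delta$.

**Step 6: The gradient.** We have $G_t=M_{t-1}+(M_t-M_{t-1})/\alpha$ and $G_t-G_{t-1}=\dot g_t/n$. Summing by parts,

$$[\![G]\!]^2=\frac1n\sum_t\langle G_t,M_{t-1}\rangle+\frac1a\langle G_{t_0},M_{t_0}\rangle-\frac1{an}\sum_t\langle\dot g_t,M_{t-1}\rangle.$$

We bound the three terms in turn.

- By (12), the first is at most $\frac12[\![G]\!]^2+C\sigma\Delta/h$.
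- Lemma 2 gives $\|G_{t_0}\|\le\|\nabla f(w_{t_0})\|+o(1)\le C\sqrt{L\Delta}$. Claim 2, (10) and (11) give $\|M_{t_0}\|\le C\sqrt{\sigma a\Delta/h}$. Since $Lh/a\le\sigma$, the second term is at most $C\sigma\Delta/h$.
- In the third term, the indices $t\le n$ contribute $O(1)$, because $\|M_{t-1}\|=O(a)$ there. By (14), (12) and (9), the others contribute at most $(Lh/a)[\![U]\!][\![M]\!]\le C\theta\sigma\Delta/h$.

Hence $[\![G]\!]^2\le C\varepsilon^2T/C_*+O(1)$.

For $t\ge n$, the window ending at $t$ contains each component once, and it contains the iterate $\bar w(t)$. Both $\|G_t-\nabla f(\bar w(t))\|$ and $L\|w_t-\bar w(t)\|$ are therefore at most $L\eta\sum_{j=1}^{n-1}\|u_{t-j}\|$. By (13), the left side of claim 3 is at most

$$2[\![G]\!]^2+3L^2h^2[\![u]\!]^2+O(1)\le C\big(C_*^{-1}+\theta^2\big)\varepsilon^2T+O(1).$$

Take $C_*$ large, then $\theta$ small, then $\varepsilon$ small. The right side is at most $\varepsilon^2T$, which completes the induction. ∎

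## C Proof of Theorem 2

Write $\beta=1-\alpha$, $c_t=1-\beta^t$ and $G_t=\|\nabla f(w_t)\|$. Put

$$S_t=\sqrt n(\sigma+\rho G_t),\qquad\Lambda_t=L_0+L_1S_t,\qquad R_t=\min\{2G_t/\xi,\sqrt d\}.$$

Every component gradient at $w_t$ has norm at most $S_t$. The definitions give

$$S_tR_t\le2\chi G_t,\qquad\eta\Lambda_tR_t\le\mu\alpha G_t.\tag{18}$$

Since $\beta_1=\beta_2$, Cauchy–Schwarz gives $m_t^2\le v_t$ coordinatewise. So $\|u_t\|\le\sqrt d$, and every step has length at most $\eta\sqrt d\le1/L_1$.

**Tracking.** As long as $G_1,\dots,G_t>\varepsilon$, we claim that

$$\|m_t-c_t\nabla f(w_t)\|\le3\mu G_t.\tag{19}$$

Note that (19) implies $\|u_t\|\le R_t$.

Assume (19) before time $t$. By (18), step $j<t$ changes each component gradient by at most $\mu\alpha G_j$. For $\mu\le1/4$, this yields

$$\beta^{t-j}G_j^q\le(1-\alpha/2)^{t-j}G_t^q\qquad(q=1,2).\tag{20}$$

In $m_t=\alpha\sum_{s\le t}\beta^{t-s}\nabla f_{\tau_s}(w_s)$, replace every $w_s$ by $w_t$. The error is at most $\mu\alpha\sum_{j<t}\beta^{t-j}G_j\le2\mu G_t$.

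The vectors $\nabla f_{\tau_s}(w_t)-\nabla f(w_t)$ sum to zero over each epoch. Their partial sums thus have norm at most $n\,s(w_t)\le2n(\sigma/\varepsilon)G_t$. By Abel summation, they contribute at most $4n\alpha(\sigma/\varepsilon)G_t=\mu G_t$. This proves (19).

**Descent.** By (20), $\|v_t\|_\infty\le CS_t^2$. For $t\ge1/\alpha$ we have $c_t\ge1/2$, and so $\|m_t\|\ge G_t/4$. With (18), this gives

$$\|m_t\|_{H_t}^2\ge\frac{G_t^2}{CS_t}\ge\frac{G_t\|u_t\|}{C\chi}.$$

Take $\mu\chi$ small enough. The Taylor bound, (18) and (19) then yield

$$f(w_t)-f(w_{t+1})\ge\eta\big(\|m_t\|^2_{H_t}-4\mu G_t\|u_t\|\big)\ge\frac{\eta G_t^2}{CS_t}\ge\frac{\eta\varepsilon^2}{C\sqrt n\,\sigma}.$$

During the first $\lceil1/\alpha\rceil$ steps, $G_t\le2G_1$ and $R_t\le2R_1$. By (18) and Lemma 2, these steps increase $f$ by at most

$$\sum_t2\eta G_tR_t\le16\mu G_1^2/\Lambda_1\le32\mu\Delta\le\Delta.$$

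A gradient of norm at most $\varepsilon$ therefore appears within $3/\alpha+C\sqrt n\,\sigma\Delta/(\eta\varepsilon^2)$ steps. Dividing by $n$ gives the stated number of epochs. At the start of the epoch in which this first happens, the gradient norm is at most $(1-\mu\alpha)^{-n}\varepsilon\le2\varepsilon$. ∎
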